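# Community Detection in the General Hypergraph SBM: Three Phases of Exact Recovery Given the Similarity Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The *similarity matrix* $W$ of a hypergraph records how many hyperedges contain each pair of vertices. For two assortative communities, Gaudio and Joshi showed that $W$ suffices for exact recovery at all super-logarithmic degrees. In a general $d$-uniform hypergraph stochastic block model, however, two communities can have the same expected rows in $W$ and differ only through higher-order interactions. At average degree $n^\delta$, the only known route to such communities is to reconstruct the hypergraph, which requires $\delta<\frac{d-1}{d+1}$.

We determine which models admit exact recovery from $W$, and find three phases. For $\delta<\delta_d=\frac{(d-1)(d-2)}{d^2-d-4}$, every identifiable model does. For $\delta_d<\delta<1$, recovery is possible exactly when the communities differ in their three-way marginals. For $\delta>1$, they must differ in their pairwise marginals. Thus more hyperedges can make recovery impossible, and the orders $4,\dots,d-1$ have no phase of their own. The classification covers $\delta<2$ with Poisson hyperedges, and $\delta<2\wedge\frac{d-1}{2}$ with Bernoulli hyperedges when $d\ge4$. The lower bounds rest on a formula for the entropy of $W$ with error $n^{1+o(1)}$.

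## 1 Introduction

Community detection asks for the hidden groups behind observed interactions. Its standard test bed is the stochastic block model [HLL83]. When each interaction involves $d\geq 3$ individuals, the natural analogue is the *hypergraph stochastic block model* (HSBM) [GD14].

We work with the general form of this model. Fix a finite label set $\mathcal L$, positive proportions $(\pi_a)_{a\in\mathcal L}$, a symmetric tensor $B\in(0,\infty)^{\mathcal L^d}$ and an exponent $\delta>0$. The labeling $\sigma^*$ is uniform on the set $\Sigma$ of labelings of $[n]$ with exactly $\pi_an$ vertices of each label $a$. We assume these numbers are integers. Each $d$-set $e$ has intensity
$$p_e=n^{\delta-d+1}B_{\sigma^*(e)},$$
so degrees have order $n^\delta$. In the *Bernoulli model*, $e$ is a hyperedge with probability $p_e$. In the *Poisson model*, it appears $\mathrm{Poi}(p_e)$ times. In both, different $d$-sets are independent given $\sigma^*$. An estimator *achieves exact recovery* if it outputs the partition induced by $\sigma^*$ with probability $1-o(1)$.

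**Definition 1.1 (Similarity matrix).** For $i\ne j$, $W_{ij}$ is the number of hyperedges containing both $i$ and $j$.

Kim, Bandeira and Goemans [KBG18] studied exact recovery from $W$ for two symmetric assortative communities. For that model, Gaudio and Joshi [GJ23] proved that spectral and semidefinite methods reach the min-bisection threshold at logarithmic degree. They also proved that the spectral method succeeds at all larger degrees. These methods read the communities off $\mathbb E[W\mid\sigma^*]$, which sees only the pairwise marginals of $B$.

**Definition 1.2 (Profiles).** For $2\le r\le d$, let
$$B^{(r)}_{a_1\dots a_r}=\sum_{a_{r+1},\dots,a_d}\pi_{a_{r+1}}\cdots\pi_{a_d}B_{a_1\dots a_d}.$$
The *$r$-profile* of a label $a$ is the slice $B^{(r)}_{a\,\cdot}$. The model is *$r$-separated* if all labels have distinct $r$-profiles.

An $r$-separated model is $(r+1)$-separated, and $d$-separation is plain identifiability. A useful example is the *parity model*, with balanced labels $\pm1$ and $B_{a_1\dots a_d}=1+\frac12a_1\cdots a_d$. It is $r$-separated only for $r=d$. Models that are not $2$-separated are exactly those excluded from the achievability theorem of Zhang and Tan [ZT23].

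The matrix $W$ contains more than its mean. Bresler, Guo and Polyanskiy [BGP24] showed that a sparse hypergraph can be reconstructed from $W$. With Yao [BGPY25], they proved that a homogeneous random hypergraph can be reconstructed when $\delta<\frac{d-1}{d+1}$, and that even partial reconstruction fails above this exponent. This leaves the following question.

> *Once the hyperedges themselves are lost, which communities does the similarity matrix still determine?*

### 1.1 Our Contributions

For $r\ge3$, define
$$\delta_r=\frac{(r-1)(r-2)}{r^2-r-4}.$$
Then $\delta_3=1$ and $\frac34=\delta_4=\delta_5<\delta_6<\dots<1$. Also $\delta_d>\frac{d-1}{d+1}$ for every $d$. Our main result (Theorem 1) is the following classification.

| Average degree $n^\delta$ | Exact recovery from $W$ is possible if and only if |
|---|---|
| $0<\delta<\delta_d$ | the model is $d$-separated |
| $\delta_d<\delta<1$ | the model is $3$-separated |
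| $1<\delta<2$ | the model is $2$-separated |

Consider the parity model with $d=4$. The reconstruction exponent is $3/5$, yet $W$ determines the partition for all $\delta<3/4$. Above $3/4$, every estimator misclassifies a linear number of vertices.

The lower bounds are the main difficulty. The likelihood of $W$ is a weighted count of clique decompositions, and $W$ contains no independent noise. We show that the entropy of $W$ is given by an explicit triangle correction, up to an error of $n^{1+o(1)}$ (Theorem 4). This precision lets us introduce noise while losing only $o(n)$ information about the labels.

**Organization.** Section 2 states the results. Sections 3 and 4 outline the upper and lower bounds, and Section 5 lists open problems. Complete proofs are in the appendices.

### 1.2 Further Related Work

**Projections of hypergraphs.** Reconstruction has been extended to noisy projections [GLX25] and to non-uniform hypergraphs [MG26]. Planted cliques have been studied given the similarity matrix [AK26] and in graphs with extra triangles [BGP23]. In both, the signal is visible in the mean. The work [BBN20] determines when a union of random cliques is close in total variation to an Erdős–Rényi graph.

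**Techniques.** Signed subgraph counts come from [BDER16]. Our decoupling step is a Poisson version of the rearrangement used in [GJ23] to bound $\|W-\mathbb EW\|$. The lower bound borrows the following ideas:

- the relative entropy method [Yau91];
- comparison of Dirichlet forms along paths [DS93];
- the "fake edges" of Delcourt and Postle, as used in [DKP24];
- differential inequalities that trade one parameter for another [AG91];
- Stein's method for Poisson laws [Che75].

We prove the forms of these that we need.

### 1.3 Notation

Put $\rho=n^{\delta-1}$ and $D=n\rho$. These are the orders of a mean entry and a row sum of $W$. For an $r$-set $S$, let
$$\kappa_S=\sum_{e\supseteq S}p_e=\frac{\rho n^{2-r}}{(d-r)!}\Big(B^{(r)}_{\sigma^*(S)}+O(1/n)\Big).\tag{1}$$
Multigraphs are vectors of edge multiplicities, so they can be added. We write $|G|$ for the number of edges, $V(G)$ for the set of non-isolated vertices, $v(G)=|V(G)|$, and $K_S$ for the clique on $S$.

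Both $a\preceq b$ and $a=\tilde O(b)$ mean $|a|\le n^{o(1)}b$, uniformly over vertices and over parameters in their stated ranges. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Our random variables have polynomially bounded moments. By Cauchy–Schwarz, such failures therefore contribute $n^{-\omega(1)}$ to expectations, and we omit these terms. The letters $c,C$ denote positive constants.

Entropy and mutual information are $\mathbb H$ and $\mathbb I$. For finite measures on a countable set,
$$h^2(\alpha,\beta)=\sum(\sqrt\alpha-\sqrt\beta)^2,\qquad \mathrm{KL}(\alpha\|\beta)=\sum\Big(\alpha\log\frac\alpha\beta-\alpha+\beta\Big).$$
The function $h$ is a metric. Its square is subadditive under sums of measures and does not increase under Markov kernels.

## 2 Main Results

Throughout, we assume one of the following:

- the Poisson model, with $d\ge3$ and $0<\delta<2$;
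- the Bernoulli model, with $d\ge4$ and $0<\delta<2\wedge\frac{d-1}2$.

**Theorem 1.** *Let $\delta\notin\{\delta_d,1\}$. Set $r=d$ if $\delta<\delta_d$, $r=3$ if $\delta_d<\delta<1$, and $r=2$ if $\delta>1$. Exact recovery from $W$ is possible if and only if the model is $r$-separated. If it is not $r$-separated, every estimator misclassifies $\Omega(n)$ vertices in expectation, even after the best relabeling.*

The positive direction uses the following estimator.

> **Algorithm 1 (Signed-clique estimator).** *Input:* $W$, the model parameters, and an order $r\in\{2,\dots,d\}$.
>
> 1. Let $\tau\in\Sigma$ maximize $\sum_{i<j}W_{ij}B^{(2)}_{\tau(i)\tau(j)}$. If $r=2$, return $\tau$.
> 2. Add an independent $\mathrm{Poi}(\rho)$ variable to each $W_{ij}$, $i<j$, obtaining $W'$. Set $\hat\lambda_{ij}=\rho+\rho B^{(2)}_{\tau(i)\tau(j)}/(d-2)!$.
> 3. For each $r$-set $S$, compute $Y_S=\prod_{ij\subset S}(W'_{ij}-\hat\lambda_{ij})$.
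> 4. Return a $\hat\sigma\in\Sigma$ maximizing $\sum_SY_SB^{(r)}_{\hat\sigma(S)}$.

**Theorem 2.** *Suppose the model is $r$-separated, and either $r=2$ or $\delta<\delta_r$. Then Algorithm 1 achieves exact recovery.*

The lower bound needs profiles only to be close. For labels $a\neq b$, let $\varepsilon_r=\|B^{(r)}_{a\,\cdot}-B^{(r)}_{b\,\cdot}\|_\infty$.

**Theorem 3.** *Let $\delta>\delta_d$. Allow $B$ to depend on $n$, with entries in a fixed compact subset of $(0,\infty)$. Suppose that for some labels $a\ne b$ and some constant $c>0$,*
$$n^{\delta}\varepsilon_2^2+n^{1-\delta}\varepsilon_3^2\le n^{-c}.$$
*Then $\mathbb H(\sigma^*\mid W)=\Omega(n)$.*

*Proof of Theorem 1.* Sufficiency is Theorem 2. Suppose two labels share an $r$-profile. If $\delta>\delta_d$, Theorem 3 gives $\mathbb H(\sigma^*\mid W)=\Omega(n)$. If $r=d$, the same bound holds because the law of the hypergraph does not depend on how these two labels are distributed among their vertices. Fano's inequality, applied vertex by vertex, completes the proof; specifying a relabeling costs only $\log|\mathcal L|!$. ∎

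Theorem 3 relies on a result about general inhomogeneous hypergraphs.

**Theorem 4.** *Let $d\geq3$ and $\delta_d<\delta<2$. Let $W$ be the similarity matrix of a Poisson hypergraph with arbitrary intensities $p_e=\Theta(n^{\delta-d+1})$, and put $\kappa_S=\sum_{e\supseteq S}p_e$. Let $P$ be the law of $W$ and $Q$ the product of the laws of its entries. Then*
$$\mathrm{KL}(P\|Q)=\frac12\sum_{i<j<k}\frac{\kappa_{ijk}^2}{\kappa_{ij}\kappa_{ik}\kappa_{jk}}+\tilde O(n).$$

**Remark 2.1.** The sum has order $n^{2-\delta}$, so it dominates the error exactly in the middle phase. The entropy of $W$ itself is $n^{(1+\delta)\wedge2+o(1)}$.

## 3 Analysis of the Signed-Clique Estimator

**The exponents.** The mean of $Y_S$ is close to $\kappa_S$. With independent entries, its variance would have order $\rho^{\binom r2}$. A vertex lies in about $n^{r-1}$ sets, which suggests the signal-to-noise ratio
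$$n^{3-r}\rho^{2-\binom r2}.$$
For $r=2$ this grows with the density. For $r\ge3$ it decreases, and it crosses $1$ at $\delta=\delta_r$. Since $\delta_r\le\delta_d$ for $4\le r\le d$, the intermediate orders disappear no later than order $d$. We use this arithmetic in the following form.

**Observation 3.1.** *Let $r\geq3$ and $\rho\ge n^{\delta_r-1}$, and put $\bar\omega_F=\rho^{1-|F|}n^{2-v(F)}$. A simple graph $F$ with $|F|\ge2$ and $v(F)\le r$ satisfies $\bar\omega_F\le1/D$, unless it is a triangle. A triangle satisfies $\bar\omega_F^{3/2}\le1/D$. If $\rho=n^{\delta_r-1}$, then $\bar\omega_{K_r}=1/D$.*

*Proof.* The inequalities are clear for $\rho\ge1$ and for two-edge paths. For $\rho<1$ and $v=v(F)\ge4$, we have $\bar\omega_F\le\bar\omega_{K_v}$. Moreover $\bar\omega_{K_v}\le1/D$ is equivalent to $\rho\ge n^{\delta_v-1}$, with equality together. For triangles the claim is equivalent to $\rho\ge n^{-1/4}$. ∎

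**Uniformity over labelings.** Step 4 searches exponentially many labelings, so a variance bound is not enough. We expand $Y_S$ according to which pairs come from a common hyperedge, and decouple each term into independent Poisson variables. Given their absolute values, what remains is a sum of products of random signs in which each sign is used rarely. A high-temperature expansion then gives the required tail bound.

## 4 Analysis of the Lower Bound

**Deleting edges creates noise.** Delete each edge of $W$ independently with probability about $s$. Some hyperedges are reduced to a single edge, and these form a layer of independent Poisson noise. For $s=n^{-o(1)}$, this layer lets us show that swapping the labels of two vertices cannot be reliably detected (Lemma B.8). The task is to prove that the deletion loses only $o(n)$ information about $\sigma^*$ (Lemma B.7).

**Entropy production.** Let $\Delta$ be the relative entropy in Theorem 4 minus the triangle term. Up to errors of size $\tilde O(n)$, adding random cliques decreases $\Delta$ at a rate that measures how sensitive the likelihood is to one clique. Deleting edges decreases $\Delta$ at a rate that measures sensitivity to one edge (Lemma B.2). The second rate also controls the loss of information.

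**From cliques to edges.** Degrees in $W$ are divisible by $d-1$, so no combination of cliques equals a single edge. Cliques can, however, switch two edges or move the center of a star. We realize these two moves through graphs that are sparse enough to be plentiful in $W$ (Lemma B.3). They show that sensitivity to an edge is explained by sensitivity to cliques, together with an explicit function of two degree residues (Lemmas B.5 and B.6). That function does not involve the labels.

**Closing the argument.** The comparison lets us trade added cliques for deleted edges. We thereby reach a model with independent noise, where $\Delta$ is easy to bound. This gives $\Delta=\tilde O(n)$, which in turn forces the sensitivity to cliques to be small.

## 5 Discussion and future work

The similarity matrix retains higher-order communities beyond the point at which it loses the hyperedges. It then forgets them in two steps. Our results locate these steps at the level of exponents, and Algorithm 1 takes exponential time. Several questions remain.

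1. What are the sharp thresholds inside the windows $\delta=\delta_d$ and $\delta=1$?
2. Which models that are not $2$-separated can be recovered from $W$ in polynomial time?
3. Does Theorem 1 hold for Bernoulli hyperedges when $d=3$ and $\delta<3/2$? Our coupling with the Poisson model is too weak there.
4. What happens at higher densities? There the $O(1/n)$ term in (1), or the variance of a Bernoulli variable, may reveal labels that the $2$-profiles hide.

## A Proofs from Section 3: Analysis of the Signed-Clique Estimator

The first lemma is a standard moment bound in the style of [JOR04].

**Lemma A.1 (Extension counts).** *Let $(I_F)$ be events indexed by graphs on $[n]$. Suppose $\mathbb P(\bigcap_lI_{F_l})\preceq\prod_lq_{F_l}$ for any fixed number of distinct $F_l$, where $q_F\le1$ depends only on the isomorphism type of $F$. Fix a family $\mathcal P$ of graphs on a finite set $V$, and a set $R\subseteq V$. W.o.p., for every placement of $R$ in $[n]$, the number of injective extensions $\phi$ to $V$ such that $I_{\phi(F)}$ holds for all $F\in\mathcal P$ is*
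$$\preceq\max_{R\subseteq A\subseteq V}m_A,\qquad m_A=n^{|V\setminus A|}\prod_{F\in\mathcal P:\,V(F)\not\subseteq A}q_F.$$

*Proof.* To bound the $m$-th moment, choose $m$ extensions in turn. For each, let $A$ be the set of vertices mapped to roots or to previously used vertices. There are $O_m(n^{|V\setminus A|})$ choices, and every $F$ not inside $A$ gives a new event. So the moment is $\preceq(\max_Am_A)^m$. Apply Markov's inequality with $m$ arbitrarily large. ∎

**Lemma A.2.** *Let $\chi_1,\dots,\chi_N$ be products of independent uniform signs over distinct nonempty index sets. Suppose each sign occurs in at most $N'$ products, and $|c_l|\le1$. Then $|\sum c_l\chi_l|\le C(\sqrt{Nt}+N't)$ with probability at least $1-2e^{-t}$.*

*Proof.* Let $|\theta|\le1/(2N')$. Call a subfamily *even* if it uses every sign an even number of times. Since $e^{u\chi}=\cosh(u)(1+\chi\tanh u)$,
$$\mathbb Ee^{\theta\sum c_l\chi_l}\le e^{\theta^2N/2}\sum_{\mathcal F\text{ even}}|\theta|^{|\mathcal F|}\le \exp\Big(\frac{\theta^2N}2+\sum_{\mathcal F\text{ minimal}}|\theta|^{|\mathcal F|}\Big).$$
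The last step holds because every even family is a disjoint union of minimal nonempty ones.

A minimal family has size $m\ge3$, and there are at most $N(N')^{m-2}$ of each size. Indeed, choose one member, then repeatedly choose a member containing the first sign used an odd number of times so far. The last member is determined. The exponent is therefore at most $2\theta^2N$, and a Chernoff bound finishes the proof. ∎

Let $\beta_\sigma=(B^{(r)}_{\sigma(S)})_S$, an array indexed by $r$-sets.

**Lemma A.3.** *To each nonzero array $u=\beta_\sigma-\beta_{\sigma^*}$ with $\sigma\in\Sigma$, one can assign a set of $b(u)\ge1$ vertices that meets every $S$ with $u_S\neq0$, such that $\|u\|_2^2\ge c\,b(u)n^{r-1}$. At most $(|\mathcal L|n)^b$ arrays have $b(u)=b$. In an $r$-separated model, $\beta_\sigma=\beta_{\sigma^*}$ only if the two partitions agree.*

*Proof.* Merge labels with equal $r$-profiles. Let $\phi(a)$ be the most frequent $\sigma$-label in the true community $a$. If $\phi$ does not preserve $B^{(r)}$, then $\|u\|_2^2\ge cn^r$, and we take the set $[n]$.

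Otherwise $\phi$ is injective, since profiles are distinct. Replace $\sigma$ by $\phi^{-1}\circ\sigma$, which leaves $\beta_\sigma$ unchanged, and take the set $\{v:\sigma(v)\ne\sigma^*(v)\}$. Each such $v$ forms $\Omega(n^{r-1})$ sets $S$ with correctly labeled vertices on which $|u_S|\ge c$. In both cases $u$ is determined by the chosen set and the labels on it. ∎

**Proof of Theorem 2.** We show that the output satisfies $\beta_{\hat\sigma}=\beta_{\sigma^*}$ with probability $1-o(1)$, whether or not the model is separated. Define the seminorm
$$\|Z\|_\circ=\max_u|\langle Z,u\rangle|/b(u)$$
over the arrays of Lemma A.3. All $\beta_\sigma$ have the same Euclidean norm, so $\langle\beta_{\sigma^*},u\rangle=-\|u\|_2^2/2$. By (1), $\langle\kappa,u\rangle\le-c\,b(u)D$. It thus suffices to prove $\|Y-\kappa\|_\circ=o(D)$ in probability, where $Y=W$ if $r=2$.

*The linear term.* Let $N_S$ count the hyperedges containing $S$. Then $\langle N,u\rangle$ is a sum of independent hyperedge variables with bounded coefficients and total intensity $O(bD)$, where $b=b(u)$. By Bernstein's inequality, it deviates from its mean by more than $bD^{2/3}$ with probability at most $2e^{-cbD^{1/3}}$. A union bound gives $\|N-\kappa\|_\circ=o(D)$. This settles $r=2$.

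*Reductions.* Now let $r\ge3$, so that $\delta<1$. If $d\ge4$ then $\sum p_e^2=o(1)$, so we may assume the Poisson model. By the case $r=2$, we may replace $\hat\lambda$ by its value $\lambda$ at $\tau=\sigma^*$. We may also change the noise intensities in Step 2 to $\lambda_{ij}-\kappa_{ij}=\rho(1+O(1/n))$, since this costs $O(\rho)=o(1)$ in relative entropy. Now $W'$ has mean exactly $\lambda$. It is a Poisson sum of *pieces*, namely $d$-cliques and single edges.

*Decoupling.* Expand the product $Y_S$, and group the pairs supplied by the same piece. A pair that takes the term $-\lambda_{ij}$ counts as a singleton block. This gives $Y=\sum_{\mathcal P}Y^{\mathcal P}$, over partitions $\mathcal P$ of the edges of $K_r$, where $S$ is identified with $[r]$ in increasing order. The one-block partition gives $N$. Fix any other $\mathcal P$.

Let $J=2^{\binom d2}$. Let each piece independently select at most one nonempty subset of its edges, each subset with probability $1/J$. Let $C_F$ count the pieces that select $F$. The $C_F$ are independent Poisson variables with means $O(\rho n^{2-v(F)})$, and $\mathbb EC_{ij}=\lambda_{ij}/J$. With $C'$ an independent copy of $C$, put
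$$Z_S=\prod_{F\in\mathcal P,\ |F|\ge2}C_F\prod_{\{ij\}\in\mathcal P}(C_{ij}-C'_{ij}).$$
Then $Y^{\mathcal P}=J^{|\mathcal P|}\,\mathbb E[Z\mid\text{pieces}]$. By Jensen's inequality, it suffices to show $\mathbb E\|Z\|_\circ=o(D)$.

*Counting nonzero terms.* W.o.p. all $Z_S\preceq1$. For $j=1,2$, let $n_j$ be the largest number of sets $S$ with $Z_S\ne0$ through $j$ given vertices. Lemma A.1, with $q_F=\rho n^{2-v(F)}$, gives $n_j\preceq\max_{|A|\ge j}m_A$.

First evaluate $m_A$ at the critical density $\rho=n^{\delta_r-1}$. By Observation 3.1,
$$m_A\le n^{r-|A|}\rho^{\binom r2-\binom{|A|}2}\prod_{V(F)\not\subseteq A}\bar\omega_F\le\begin{cases}D,&|A|\ge2,\\ D^2\prod_{F\in\mathcal P}\bar\omega_F,&|A|=1.\end{cases}\tag{2}$$
As a function of $\rho$, $m_A$ is proportional to $\rho^\ell$, where $\ell$ counts the blocks not inside $A$. Meanwhile $D$ is proportional to $\rho$. The actual density is polynomially smaller than the critical one.

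Suppose $|A|\ge2$. If $\ell\ge2$, we get $m_A\le Dn^{-c}$. If $\ell=1$, that block spans $[r]$, so $m_A=\rho n^{2-|A|}\le1$. If $\ell=0$, then $m_A=1$. Hence $n_2\le Dn^{-c}$ w.o.p. For $|A|=1$ we have $\ell=|\mathcal P|\ge2$, and there are two cases.

*Case 1: the singleton blocks miss a vertex.* Then $\mathcal P$ contains two triangles, or a non-triangle block with at least two edges. So $\prod\bar\omega_F\le1/D$ in (2). It follows that $\|Z\|_\circ\preceq n_1\le Dn^{-c}$ w.o.p.

*Case 2: the singleton blocks cover $[r]$.* Then $|\mathcal P|\ge3$, so $n_1\le D^2n^{-c}$ w.o.p. Condition on the absolute values of all factors. The signs of the nonzero $C_{ij}-C'_{ij}$ are independent and uniform, and distinct sets $S$ use distinct sets of signs. Apply Lemma A.2 to $\langle Z,u\rangle$ with $N=bn_1$, $N'=n_2$ and $t=b\log^2n$. A union bound gives $\|Z\|_\circ\preceq\sqrt{n_1}+n_2\le Dn^{-c}$ w.o.p. ∎

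## B Proofs from Section 4: Analysis of the Lower Bound

### B.1 Piece models

A *piece model* is a random multigraph $X=\sum_gN_g\,g$. Here $g$ ranges over nonempty simple graphs on $[n]$ with $v(g)\le d$, and the $N_g\sim\mathrm{Poi}(a_g)$ are independent. Put
$$\kappa_F=\sum_{g\supseteq F}a_g,\qquad\lambda_{ij}=\mathbb EX_{ij},\qquad\lambda^F=\prod_{ij}\lambda_{ij}^{F_{ij}},\qquad\omega_F=\kappa_F/\lambda^F.$$
We index a triangle by its vertices. Let $P$ be the law of $X$, and let $Q=\bigotimes\mathrm{Poi}(\lambda_{ij})$.

For any $\rho\in[n^{\delta_d-1},n]$, call the model *regular at density $\rho$* if $\lambda_{ij}=\rho n^{o(1)}$ and $\kappa_F\preceq\rho n^{2-v(F)}$. In Sections B.1–B.3 the model is regular, $D=n\rho$, and $\gamma^2=\frac1D\vee\frac1{n\rho^2}$. By Observation 3.1,
$$\gamma^3\le1/D,\qquad\omega_{ijk}\preceq\gamma^2,\qquad\omega_F\preceq1/D\ \text{ for all other }F\text{ with }|F|\ge2.\tag{3}$$

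All auxiliary multigraphs below have bounded size, and their parallel edges are regarded as distinct. With $(m)_l$ the falling factorial, define
$$x^{(G)}(w)=\frac{\prod_{ij}(w_{ij})_{G_{ij}}}{\lambda^G},\qquad z^{(G)}=\sum_{H\subseteq G}(-1)^{|G|-|H|}x^{(H)}.$$
In particular $x_{ij}=w_{ij}/\lambda_{ij}$ and $z_{ij}=x_{ij}-1$. Both families factor over distinct pairs, and
$$z_{ij}^2=z^{(ij+ij)}+(z_{ij}+1)/\lambda_{ij}.\tag{4}$$
Define the measure
$$P^G(w)=x^{(G)}(w+G)P(w+G)=Q(w)\frac{P(w+G)}{Q(w+G)}.$$
It weights $X$ by its copies of $G$ and then removes one copy.

Grouping edges by the piece that supplies them gives $\mathbb Ex^{(G)}=\sum_{\mathcal P}\prod_{F\in\mathcal P}\omega_F$, over partitions of the edges of $G$. Also $P^G(x^{(H)})=\mathbb Ex^{(G+H)}$. By inclusion–exclusion,
$$P^G(z^{(H)})=\sum_{\mathcal P}\prod_{F\in\mathcal P}\omega_F,\tag{5}$$
where $\mathcal P$ now ranges over partitions of $G+H$ in which no edge of $H$ is a singleton. By (3), this is $1+o(1)$ if $H$ is empty. Otherwise it is $\tilde O(\gamma^2)$, and it is $\tilde O(1/D)$ unless $H$ lies within one triangle of $G+H$.

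Call a simple graph $G$ with a $d$-set $R$ of roots *tame* if it has no edge inside $R$ and its other vertices can be ordered in groups as follows. Each group has at most $d-2$ vertices. Each group is adjacent, in total, to at most two vertices among $R$ and the earlier groups.

**Lemma B.1.** *The following hold w.o.p.*

(a) *$x_{ij}\preceq1\vee1/\rho$ and $\sum_kx_{ik}\preceq n$ for all $i,j$.*

(b) *If $\rho<1$, then $\frac1n\sum_{k\ne i,j}c_kz_{ik}z_{jk}\preceq\gamma$ for any given deterministic $c_k\preceq1$.*

(c) *For a fixed tame $(G,R)$ and every placement of $R$, the average of $x^{(G)}$ over injective placements of the other vertices is $\tilde O(1)$.*

*Proof.* Part (a) follows from Bernstein's inequality.

For (b), expand a fixed even moment. For $m\geq2$, $z_{ik}^m$ is a combination of the functions $z^{(l\cdot ik)}$, $l\geq0$, with coefficients $\tilde O(\rho^{1-m})$. So an index $k$ occurring $m\ge2$ times costs $\tilde O(n^{1-m}\rho^{2-2m})\preceq\gamma^m$. The edges at an index occurring once must lie in nonsingleton blocks of (5). Consider a nonsingleton block meeting $l$ indices. Its weight is $\tilde O(\gamma^{2l})$ if it contains both $i$ and $j$. Otherwise $l\ge2$ and its weight is $\tilde O(D^{1-l})$. Both are $\tilde O(\gamma^l)$. Every factor therefore costs $\gamma$, and Markov's inequality applies.

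For $\rho\ge1$, (c) follows from (a). For $\rho<1$, note that $l$ vertices of one group bring at most $\binom l2+2l\le l(d+1)/2$ edges. Hence $|G[A]|\le\frac{d+1}2|A\setminus R|$ for all $A\supseteq R$. Since $\rho\ge n^{-2/(d+1)}$, the maximum in Lemma A.1, with $q_{ij}=\rho$, is attained at $A=R$. Its hypothesis holds by (5), and (a) controls multiplicities. ∎

If $\rho\ge1$, set $\xi_{ij}=0$. If $\rho<1$, set
$$\xi_{ij}(w)=\sum_{k\ne i,j}\frac{\kappa_{ijk}}{\lambda_{ij}}z_{ik}z_{jk},$$
truncated to $[-n^{o(1)}\gamma,\,n^{o(1)}\gamma]$. Put $\xi_G=\sum_{ij\in G}\xi_{ij}$. On the event (a), changing boundedly many edges changes $\xi_{ij}$ by $\tilde O(\gamma^2)$. By (b), we can choose the truncation to be inactive w.o.p.

Call $w$ *typical* if (a) and (c) hold and the truncation is inactive. With slack in the $n^{o(1)}$ factors, $X$ remains typical after removing boundedly many edges. So $w$ is typical w.o.p. under every $P^G$. Finally, define
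$$\tilde P^G=e^{-\xi_G}P^G,\qquad\mathcal E(X)=\operatorname*{avg}_{|e|=d}h^2(\tilde P^{K_e},P),\qquad\Delta(X)=\mathrm{KL}(P\|Q)-\frac12\sum_{i<j<k}\kappa_{ijk}\omega_{ijk}.$$

### B.2 Entropy production

*Thinning for time $s$* keeps each edge independently with probability $e^{-s}$. It produces another piece model, and it multiplies $\kappa_F$ by $e^{-s|F|}$.

For fixed $n$, $|X|$ has Poisson tails, and $|\log P(w)|=O(1+|w|^2)$ on the support. Entropies are therefore continuous in $(a_g)$. They may be differentiated termwise in the positive $a_g$.

**Lemma B.2.** *If $a_g>0$, then*
$$\partial_{a_g}\Delta\le-h^2(\tilde P^g,P)+\tilde O(1/D).\tag{6}$$
*Along thinning, for $s>0$,*
$$-\partial_s\Delta=\sum_{i<j}\lambda_{ij}\,\mathrm{KL}(P^{ij}\|e^{\xi_{ij}}P)+\tilde O(n).\tag{7}$$

*Proof.* Put $v_{ij}=\sum_k\kappa_{ijk}\omega_{ijk}/\lambda_{ij}$. We claim that for $G\in\{\emptyset,g\}$ and edges $ij,i'j'$ of $g$,
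$$P^G(\xi_{ij})=\mathbf 1_{G=g}\,v_{ij}+\tilde O(1/D),\qquad P^G(\xi_{ij}\xi_{i'j'})=\mathbf 1_{ij=i'j'}\,v_{ij}+\tilde O(1/D).\tag{8}$$
For $\rho\ge1$ this only says $v_{ij}\preceq1/D$. For $\rho<1$, discard the terms of $\xi$ with $k\in V(g)$. By (5), they contribute $\tilde O(\gamma^2/n)$ to the first moment. They change the product by $\tilde O(\gamma^3)$.

For the remaining $k$, (5) gives $P^G(z_{ik}z_{jk})=\mathbf 1_{G=g}\,\omega_{ijk}+\tilde O(1/D)$. This proves the first claim. In the product, terms with $k\ne k'$ involve four distinct edges and contribute $\tilde O(1/D)$. For $k=k'$, apply (4). A constant term arises only if $ij=i'j'$. It equals $1/(\lambda_{ik}\lambda_{jk})$ and contributes $v_{ij}$ in total. The other terms contribute $\tilde O(\gamma^2\rho^{-2}/n)=\tilde O(\gamma^4)$. This proves (8).

We have $\partial_{a_g}P=P(\cdot-g)-P$. The change in $Q$ contributes nothing, because $P$ and $Q$ have the same means. Hence $\partial_{a_g}\mathrm{KL}(P\|Q)=\sum P\log(P^g/P)$. Using $a\log(b/a)\le b-a-(\sqrt a-\sqrt b)^2$,
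$$\partial_{a_g}\mathrm{KL}(P\|Q)\le P(\xi_g)+P^g(e^{-\xi_g})-1-h^2(\tilde P^g,P).$$
Expand the exponential to second order. By (3), (5) and (8), the first three terms equal
$$\sum_{\text{triangles }T\subseteq g}\omega_T-\frac12\sum_{ij\in g}v_{ij}+\tilde O(1/D).$$
The main part is exactly the derivative of $\frac12\sum\kappa_{ijk}\omega_{ijk}$. This proves (6).

In the same way,
$$-\partial_s\mathrm{KL}(P\|Q)=\sum_{i<j}\lambda_{ij}\mathrm{KL}(P^{ij}\|P).\tag{9}$$
By (8), $\mathrm{KL}(P^{ij}\|P)=\mathrm{KL}(P^{ij}\|e^{\xi_{ij}}P)+v_{ij}/2+\tilde O(1/D)$. The triangle term is proportional to $e^{-3s}$, so it decreases at rate $\frac32\sum\kappa_{ijk}\omega_{ijk}=\frac12\sum\lambda_{ij}v_{ij}$. This proves (7). ∎

### B.3 Two moves generated by cliques

**Lemma B.3.** *Let $(G,G')$ be either the switch $(ij+kl,\ ik+jl)$, or two stars with centers $i,i'$ and the same set $A$ of $d-1$ leaves. Averaging over injective placements in $[n]$,*
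$$\operatorname{avg}h^2(\tilde P^G,\tilde P^{G'})\preceq\mathcal E(X)+1/D.$$

*Proof.* *One step.* Let $(H,R)$ be tame. With $w'=w+H$,
$$P^H(w)=x^{(H)}(w')P(w'),\qquad P^{H+K_R}(w)=x^{(H)}(w')P^{K_R}(w').$$
For typical $w'$ we have $\xi_{K_R}(w)=\xi_{K_R}(w')+\tilde O(\gamma^2)$. Therefore
$$h^2(\tilde P^{H+K_R},\tilde P^H)\preceq\sum_{w'\text{ typical}}x^{(H)}(w')\Big(\sqrt{\tilde P^{K_R}(w')}-\sqrt{P(w')}\Big)^2+\gamma^4.$$
Average first over the non-root vertices, using Lemma B.1(c), and then over $R$. The result is $\tilde O(\mathcal E(X)+1/D)$. By the triangle inequality, it now suffices to join $G$ to $G'$ by boundedly many steps $H\leftrightarrow H+K_R$ with $(H,R)$ tame.

*A path that ignores tameness.* For the stars, $G+K_{A\cup i'}=G'+K_{A\cup i}$. For the switch, take a new $(d-2)$-set $S$. Then
$$G+K_{S\cup ik}+K_{S\cup jl}=G'+K_{S\cup ij}+K_{S\cup kl}.$$
So we can add the cliques on the left and then remove those on the right. Call the vertices of this path *base vertices*, and call edges between them *real*.

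*Fake edges.* To *convert* a real edge $uv$, extend it by $d-2$ new vertices to a $d$-set $C$. For each pair $f\ne uv$ in $C$, add a clique on a set $C_f$ consisting of $f$ and $d-2$ further new vertices. Then remove $K_C$. What remains is the *fake edge* $\sum_f(K_{C_f}-f)$, which has no edge inside $C$.

First convert the edges of $G$. Then follow the path above, converting all edges of each clique immediately after adding it. To remove a clique, run this procedure backwards, using one fake edge on each of its pairs. Finally, undo the conversions of the edges of $G'$. At every moment the real edges form a forest, or a simple graph inside one $d$-set $e$.

*Tameness.* In each step, the smaller graph is simple and has no edge inside the root set. Order the other vertices as follows.

1. If the root set is some $C_f$, start with the group $C\setminus f$. Its earlier neighbors lie in $f$.
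2. If the root set is $C_f$ or $C$, continue with the group $e\setminus\{u,v\}$, whose earlier neighbors lie in $\{u,v\}$. In the forest case, instead add the remaining vertices of the forest singly, each with at most one earlier neighbor.
3. Add singly the remaining base vertices and the remaining vertices of the sets $C$. They have no earlier neighbors.
4. Add the remaining groups $C_f\setminus f$, each attached only to $f$.

If the root set is a base clique, only items 3 and 4 are needed. Thus every step is tame. ∎

### B.4 Sensitivity to a single edge

Let $W$ be as in Theorem 4, with law $P_W$. Let $s_0=1/(D\log^2n)$ and $s\in[s_0,1]$. Thin $W$ for time $s$. Let $X$, with law $P$, consist of the kept edges, and let $M=W-X$. Both $W$ and $X$ are regular. Put
$$\nu_{ij}=\mathbb EM_{ij},\qquad\mu=sD,\qquad\eta=\frac1D+\frac1{n\mu}.$$
Note that $1\preceq\mu$ and $n^{-2}\le1/D$. W.o.p. all degrees in $M$ are $\tilde O(\mu)$. Define $y^{(G)}$ from $(M,\nu)$ just as $x^{(G)}$ was defined from $(X,\lambda)$.

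Let $\Pi^G$ be the measure on pairs $(X,M)$ obtained by thinning $P_W^G$. Thinning splits a product Poisson measure into two independent ones. Relative to their product, $\Pi^G$ has density $(P_W/Q_W)(X+M+G)$. It follows that the $X$-marginal of $\Pi^G$ is $P^G$, and that
$$\Pi^{G+H}[\Phi(X,M)]=\Pi^G\big[y^{(H)}\Phi(X,M-H)\big].\tag{10}$$
In particular $P^{ij}/P=\mathbb E[y_{ij}\mid X]$, which has second moment at most $1+1/\nu_{ij}$. Hence
$$\mathrm{KL}(P^{ij}\|P)\le\log(1+1/\nu_{ij}),\qquad\mathrm{KL}(P^{ij}\|\phi P)\preceq h^2(P^{ij},\phi P)+n^{-10}.\tag{11}$$
The first bound is Jensen's inequality and holds for every $s>0$. The second holds for any function $\phi$ with $\phi\preceq1$ and $1/\phi\preceq1$. To see it, use $u\log u-u+1\le C\log n\,(\sqrt u-1)^2$ for likelihood ratios $u\le n^{20}$, and the second moment for larger ratios.

**Lemma B.4.** *Fix roots $i,j$ and a star $S$ with at most $d-1$ edges. Give the injective placements $\phi$ of $S$ in $[n]\setminus\{i,j\}$ weights $0\le\alpha_\phi=O(n^{-v(S)})$, with sum $1+O(D^{-1/2})$. Let $\zeta_\phi$ be a bounded signed sum of terms $\xi_{uv}$, where $uv$ is an edge of $\phi(S)$ or joins a root to $\phi(S)$. The terms either belong to the model $X$ and are evaluated at $X$, or belong to the model $W$ and are evaluated at $W-\phi(S)$. Put*
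$$Z=\sum_\phi\alpha_\phi\,y^{(\phi(S))}e^{\zeta_\phi}.$$
*Then $\Pi^G[(Z-1)^2]\preceq\eta$ for $G\in\{\emptyset,ij\}$.*

*Proof.* Replace $e^{\zeta}$ by $1+\zeta$, and replace $W-\phi(S)$ by $W$. Drop the terms of each $\xi$ whose summation vertex is a root or lies in $\phi(S)$. These changes alter $Z$ by $\tilde O(\gamma^2)$ w.o.p.

Now write each $y_{uv}$ as $1+(y_{uv}-1)$ and expand. Besides the constant $\sum\alpha_\phi$, we obtain boundedly many averages, with bounded coefficients, of products of centered edge variables. Each average runs over placements of a nonempty simple graph $H$. This graph consists of a subgraph of $S$ and at most one two-edge path through a new vertex.

Square such an average and condition on $W$, which makes different pairs independent. A pair $f$ used once contributes $z_f(W)$. A pair used twice contributes $z^{(f+f)}(W)+\theta_fx_f(W)$. Here $\theta_f=O(1/(s\rho))$ if both factors come from $M$, and $\theta_f=O(1/\rho)$ otherwise. Let $J\subseteq H$ be the set of edges of the first placement that take the $\theta_f$ term.

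If $J$ is empty, (5) gives $\tilde O(1/D)$. Indeed, either there are at least four centered edges, or there are two and they avoid the roots.

Otherwise, let $J$ have $l$ non-root vertices. A fraction $O(n^{-l})$ of pairs of placements share $J$. By (5), the contribution is $O(1/N_J)$, where
$$N_J=n^l(s\rho)^{|J\cap S|}\rho^{|J\setminus S|}.$$
This factors over the components of $J$. Up to factors $n^{o(1)}$, a tree containing a root gives at least $D$, any other tree gives at least $n\mu$, and a component containing a triangle gives at least $n\mu\cdot n\rho^2\geq n\mu$. So $1/N_J\preceq\eta$. ∎

Fix any numbers $\mu_i=(1+O(D^{-1/2}))\sum_k\nu_{ik}$. Given a pair $i,j$, put
$$m_i=\sum_{k\ne i,j}M_{ik},\qquad m_j=\sum_{k\ne i,j}M_{jk},\qquad U_{ij}=\mathbb E\Big[\frac{m_im_j}{\mu_i\mu_j}\,\Big|\,X\Big].$$

**Lemma B.5.** $\operatorname{avg}_{ij}h^2(P^{ij},e^{\xi_{ij}}U_{ij}P)\preceq\mathcal E(X)+\eta$.

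*Proof.* Apply Lemma B.3 to $X$ and the switch. Multiply both measures by $e^{\xi_{ik}+\xi_{jl}}\nu_{ik}\nu_{jl}/(\mu_i\mu_j)$, and sum over distinct $k,l\notin\{i,j\}$. By subadditivity, the two sums have $h^2\preceq\mathcal E(X)+1/D$ on average over $ij$. By (10), they are
$$e^{-\xi_{ij}}\,\Pi^{ij}[Z;X=\cdot\,]\qquad\text{and}\qquad\mathbb E\Big[\frac{m_im_j}{\mu_i\mu_j}-Z';X=\cdot\,\Big].$$
Here $Z$ is as in Lemma B.4, with $\zeta=\xi_{ik}+\xi_{jl}-\xi_{kl}$, and $Z'=\sum_kM_{ik}M_{jk}/(\mu_i\mu_j)$.

Replacing $Z$ by $1$ costs $\tilde O(\eta)$ in $h^2$. By (5) and (10), $\mathbb EZ'^2\preceq n^{-2}+1/(n\mu^2)\preceq\eta$. Moreover, w.o.p. $Z'>0$ implies $m_im_j/(\mu_i\mu_j)\ge n^{-o(1)}$. This is trivial for $\mu\le\log^3n$ and follows from Bernstein's inequality otherwise. Since $(\sqrt a-\sqrt{a-b})^2\le b^2/a$, dropping $Z'$ also costs $\tilde O(\eta)$. ∎

Since $\operatorname{Var}m_i=O(\mu)$, we have $\mathbb E(U_{ij}-1)^2\preceq1/\mu$. Together with (7), (11) and Lemma B.5, this gives
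$$-\partial_s\Delta(X)\le n^{o(1)}\big(nD\,\mathcal E(X)+n/s\big).\tag{12}$$

This suffices for Theorem 4. For Theorem 3 the term $n/s$ is too large, and we must account for degree residues. Let $q=d-1$. For $N\sim\mathrm{Poi}(\mu_i)$, with congruences modulo $q$, define
$$\psi_i(m)=\frac{\mathbb P(N\equiv m-1)}{\mathbb P(N\equiv m)},\qquad\Psi_i=\psi_i(-\deg_Xi).$$
Each residue has probability at least $c(1\wedge\mu)^q$. By summing over roots of unity, it has probability $1/q+O(e^{-c\mu})$. Hence $\psi_i\preceq1$, $1/\psi_i\preceq1$ and $\psi_i-1\preceq e^{-c\mu}$.

**Lemma B.6.** $\operatorname{avg}_{ij}\mathbb E(U_{ij}-\Psi_i\Psi_j)^2\preceq\mathcal E(W)+\eta$.

*Proof.* *A Stein equation.* Let $\theta$ be the mass function of $\mathrm{Poi}(\mu_i)$. Define $\varphi$ on the nonnegative integers by
$$\theta(m)\varphi(m)=\sum_{l\ge1}\big[\theta(m+lq-1)-\psi_i(m)\theta(m+lq)\big].$$
The summands add to zero over the whole residue class of $m$, so
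$$\frac{(m)_q}{\mu_i^q}\varphi(m-q)-\varphi(m)=\frac m{\mu_i}-\psi_i(m).\tag{13}$$
Consider the laws on this residue class proportional to $\theta(\cdot)$, $\theta(\cdot-1)$ and $\theta(\cdot-q)$. They are stochastically increasing in this order, because $\theta$ is log-concave. The third is the first shifted by $q$. Comparing their tails above $m$ gives $0\le\varphi(m)\le\psi_i(m)\preceq1$.

*Moving a star.* Let $\mathcal F$ denote $X$ together with row $j$ of $M$. Put $b=\mathbb E[m_i/\mu_i-\psi_i(m_i)\mid\mathcal F]$.

Apply Lemma B.3 to $W$ and the stars $G,G'$ with centers $i,i'$ and leaf set $A$. Multiply both measures by $n^{-1}e^{\xi_G}\prod_{k\in A}(\nu_{ik}/\mu_i)$. Sum over $i'$ and ordered $A$ avoiding $i,j$, and then thin. We obtain measures $\Pi_1,\Pi_2$ with $\operatorname{avg}_{ij}h^2(\Pi_1,\Pi_2)\preceq\mathcal E(W)+1/D$. By (10), for any function $\Phi(\mathcal F,m_i)$,
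$$\Pi_1[\Phi]=\mathbb E[Z_1\Phi(\mathcal F,m_i-q)],\qquad\Pi_2[\Phi]=\mathbb E[Z_2\Phi(\mathcal F,m_i)].$$
Here $Z_2$ is as in Lemma B.4, so $\mathbb E(Z_2-1)^2\preceq\eta$. Also $Z_1=(1+O(1/n))\mu_i^{-q}\sum_A\prod_{k\in A}M_{ik}$. The last sum differs from $(m_i)_q$ by at most $Cm_i^{q-2}\sum_k(M_{ik})_2$. Hence
$$\mathbb E\big(Z_1-(m_i)_q/\mu_i^q\big)^2\preceq n^{-2}+1/(n\mu^2)\preceq\eta.$$
Both $Z_1$ and $Z_2$ are $\tilde O(1)$ w.o.p.

Take $\Phi=b\,\varphi(m_i)$. Cauchy–Schwarz gives $|\Pi_1[\Phi]-\Pi_2[\Phi]|^2\le2h^2(\Pi_1,\Pi_2)(\Pi_1+\Pi_2)[\Phi^2]$. By (13),
$$\mathbb Eb^2=\mathbb E\Big[b\Big(\frac{(m_i)_q}{\mu_i^q}\varphi(m_i-q)-\varphi(m_i)\Big)\Big]\preceq\big(h(\Pi_1,\Pi_2)+\sqrt\eta\big)\sqrt{\mathbb Eb^2}.$$
Thus $\operatorname{avg}_{ij}\mathbb Eb^2\preceq\mathcal E(W)+\eta$.

*Conclusion.* Degrees in $W$ are divisible by $q$, so $\psi_i(m_i)=\Psi_i$ unless $M_{ij}>0$. Therefore $\mathbb E(\psi_i(m_i)-\Psi_i)^2\preceq e^{-c\mu}\mu/n\preceq\eta$. So $\mathbb E[m_i/\mu_i\mid\mathcal F]$ equals $\Psi_i$ up to the claimed mean square error. By symmetry and Jensen's inequality, $\mathbb E[m_j/\mu_j\mid X]$ equals $\Psi_j$ up to the same error. Since $m_j/\mu_j$ is $\mathcal F$-measurable and $\tilde O(1)$ w.o.p., the lemma follows from the tower property. ∎

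### B.5 Proving Theorem 4

Choose a constant $c_0$ such that $p_0=c_0\rho n^{2-d}\le\frac12\min_ep_e$. For $t\in[0,1]$, let $W_t$ have intensities $p_e-(1-t)p_0$. For $s\in[0,1]$, let $X_{t,s}$ be $W_t$ thinned for time $s$. These models are regular, uniformly in $(t,s)$. Write $\Delta(t,s)$ and $\mathcal E(t,s)$ for their functionals.

Increasing $t$ increases the intensities $a_g$ at total rate $O(nD)$. It increases each $a_{K_e}$ at rate at least $cp_0$. By (6),
$$\partial_t\Delta\le-c\,nD\,\mathcal E+\tilde O(n).\tag{14}$$

*Step 1: $\Delta(t,s)\ge-\tilde O(n)$.* The triangle term is $O(n/\rho)$, so this is clear if $\rho\ge1$. If $\rho<1$, raise every single-edge intensity $a_{ij}$ by $u\in[0,1-\rho]$. The resulting model is regular at density $\rho+u$. By (6), $\Delta$ increases along the way by at most $n^{o(1)}\int n\,du/(\rho+u)=\tilde O(n)$. At the end the density is $1$, so $\Delta\ge-\tilde O(n)$ there.

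*Step 2: $\Delta(t,s)\le\tilde O(n)$ if $s\ge n^{-o(1)}$.* In this case $a_{ij}\ge c\,s^{\binom d2-1}\rho=\rho n^{-o(1)}$. Multiply all the other $a_g$ by $u\in[0,1]$. The model stays regular, and $\Delta=0$ at $u=0$. Integrating (6) gives the claim.

*Step 3: trading cliques for deletions.* By (12) and (14), there is $1\le L=n^{o(1)}$ such that for all $t\in[0,1]$ and $s\in[s_0,1]$,
$$\partial_s\Delta-L\,\partial_t\Delta\ge-\tilde O(n/s).$$
Let $t\in[\frac12,1]$ and $s\in[s_0,\frac12]$. Integrate along $(t-Lu,s+u)$ for $0\le u\le1/(2L)$. By Step 2,
$$\Delta(t,s)\le\Delta\Big(t-\frac12,\ s+\frac1{2L}\Big)+\tilde O(n)\le\tilde O(n).$$

*Step 4: $s=0$.* By (9) and (11), thinning up to time $s_0$ lowers $\mathrm{KL}(P\|Q)$ by $O(nDs_0\log n)=o(n)$. It also lowers the triangle term. So $\Delta(t,0)\le\Delta(t,s_0)+o(n)$.

Thus $|\Delta(t,s)|\preceq n$ for $t\in[\frac12,1]$ and $s\in\{0\}\cup[s_0,\frac12]$. The case $(t,s)=(1,0)$ is Theorem 4. ∎

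Integrating (14) now gives, for the same values of $s$,
$$\int_{1/2}^1\mathcal E(t,s)\,dt\preceq1/D.\tag{15}$$

### B.6 Proving Theorem 3

We first treat the Poisson model. Choose $(\pi_a\wedge\pi_b)n$ disjoint pairs uniformly at random, each consisting of one vertex of label $a$ and one of label $b$. Reveal the unordered pairs and all labels outside them. This can only decrease $\mathbb H(\sigma^*\mid W)$.

The labeling, now denoted $\sigma$, is uniform on a cube with one independent bit per pair. Define $W_t$ and $X_{t,s}$ as above, with the same $p_0$ for all $\sigma$.

**Lemma B.7.** *There are $t\in[\frac12,1]$ and $s_1=n^{-o(1)}$ such that $\mathbb I(\sigma;W)\le\mathbb I(\sigma;X_{t,s_1})+o(n)$.*

*Proof.* Put $I(t,s)=\mathbb I(\sigma;X_{t,s})$. The matrix $W$ is $W_t$ plus independent noise whose law does not depend on $\sigma$. Hence $\mathbb I(\sigma;W)\le I(t,0)$.

Let $P_\sigma$ be the law of $X_{t,s}$ given $\sigma$. Under thinning, the probability flow from $w+ij$ to $w$ is $\lambda^\sigma_{ij}P_\sigma^{ij}(w)$. Differentiating gives
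$$-\partial_sI=\sum_{i<j}\min_{\phi}\ \mathbb E_\sigma\,\mathrm{KL}\big(\lambda^\sigma_{ij}P^{ij}_\sigma\,\big\|\,\phi P_\sigma\big).\tag{16}$$
The minimum is over functions $\phi(w)$ that do not depend on $\sigma$. It is attained at $\phi=\mathbb E_\sigma[\lambda^\sigma_{ij}P^{ij}_\sigma]/\mathbb E_\sigma P_\sigma$. Taking $\phi=\rho$ and using (11), we get $I(t,0)-I(t,s_0)=O(nDs_0\log n)=o(n)$.

For $s\ge s_0$, fix a labeling $\sigma_0$ in the cube. By (1) and the hypothesis,
$$\lambda^\sigma_{ij}/\lambda_{ij}^{\sigma_0}=1+O(D^{-1/2}),\qquad\kappa^\sigma_{ijk}/\kappa^{\sigma_0}_{ijk}=1+O(\varepsilon_3+1/n).$$
We may therefore use $\mu_i=\sum_k\nu^{\sigma_0}_{ik}$ for every $\sigma$. Then $\Psi_i$ does not depend on $\sigma$.

Next, $\xi^\sigma_{ij}-\xi^{\sigma_0}_{ij}\preceq D^{-1/2}$ w.o.p. under $P_\sigma$. This is trivial if $\rho\geq1$. If $\rho<1$, write the difference in the variables $z=z^\sigma$ as
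$$\frac1n\sum_kc_kz_{ik}z_{jk}+O(D^{-1/2})\cdot\frac1n\sum_k(1+|z_{ik}|+|z_{jk}|),$$
with deterministic $c_k=O(\varepsilon_3+D^{-1/2})$. Then apply Lemma B.1(a),(b) and $\gamma\varepsilon_3\le\gamma\sqrt\rho=D^{-1/2}$.

In (16), take $\phi=\lambda^{\sigma_0}_{ij}e^{\xi^{\sigma_0}_{ij}}\Psi_i\Psi_j$. Lemmas B.5 and B.6 and (11) give
$$-\partial_sI\preceq nD\,\mathbb E_\sigma\big[\mathcal E(t,s)+\mathcal E(t,0)\big]+n+1/s.$$
By (15), there is $1\le L'=n^{o(1)}$ such that for all $s_1\in[s_0,\frac12]$,
$$\int_{1/2}^1\big(I(t,s_0)-I(t,s_1)\big)\,dt\le L'(s_1n+\log n).$$
Choose $s_1=1/(L'\log n)$, and then choose $t$ at which the integrand is at most its average. ∎

**Lemma B.8.** *Let $\sigma,\sigma'$ in the cube differ by swapping one pair $u,v$. The corresponding laws of $X_{t,s_1}$ are at total variation distance at most $1-c$.*

*Proof.* Interpolate the intensities linearly, obtaining laws $P_\tau$ for $\tau\in[0,1]$. Let $\mathsf S_G$ be the operator that shifts a measure by $G$. Put $\nabla_{ij}=\mathsf S_{ij}-1$ and $\nabla^G=\prod_{ij}\nabla_{ij}^{G_{ij}}$. Then
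$$\dot P_\tau=\sum_g\dot a_g(\mathsf S_g-1)P_\tau=\sum_{F\neq\emptyset}\dot\kappa_F\nabla^FP_\tau.\tag{17}$$
By symmetry, $\dot\kappa_F=0$ unless $V(F)$ contains exactly one of $u,v$. By (1), $\dot\kappa_F=O(\rho n^{2-r}(\varepsilon_r+1/n))$, where $r=v(F)$.

*Using the independent noise.* Each $P_\tau$ has a convolution factor $Q_*=\bigotimes\mathrm{Poi}(\rho_*)$ with $\rho_*=\rho n^{-o(1)}$. The ratios $\nabla^GQ_*/Q_*$ are Charlier polynomials. They are orthogonal under $Q_*$, with squared norms $O(\rho_*^{-|G|})$. Convolution contracts $\ell_1$, so for multigraphs of bounded size,
$$\Big\|\sum_Gc_G\nabla^GP_\tau\Big\|_1^2\preceq\sum_Gc_G^2\rho^{-|G|}.\tag{18}$$

The terms of (17) with $r$ vertices and $m$ edges contribute $O(n^{3-r}\rho^{2-m}(\varepsilon_r+1/n)^2)$ to the right side. This is polynomially small in the following cases:

- for single edges and triangles, by the hypothesis and $\delta<2$;
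- for $r\ge4$, since $\delta>\delta_d\ge\delta_r$;
- for two-edge paths when $\delta\le1$, by the hypothesis.

So if $\delta\le1$, the total variation distance is $o(1)$.

*Two-edge paths when $\delta>1$.* Let $V_l$ be community $l$ with $u,v$ removed. The path terms through $v$ are a bounded linear combination of the operators
$$D\operatorname{avg}\nabla_{vi}\nabla_{vj}\qquad\text{and}\qquad D\operatorname{avg}\nabla_{vi}\nabla_{ij},\tag{19}$$
averaged over distinct $i\in V_l$ and $j\in V_{l'}$. The terms through $u$ are handled identically.

Let $\mathsf T_{i,l}$ be the average of $\mathsf S_{K_e}$ over sets $e$ consisting of $i$ and $d-1$ other vertices of $V_l$. Let $\mathsf T_{vi}$ be the average over all $e\ni v,i$. We replace the operators in (19) by
$$\frac{D}{(d-1)^2}(\mathsf T_{v,l}-1)(\mathsf T_{v,l'}-1)\qquad\text{and}\qquad\frac D{d-1}\operatorname*{avg}_{i\in V_l}(\mathsf T_{vi}-1)(\mathsf T_{i,l'}-1).\tag{20}$$

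To bound the error, expand (20) into terms $\nabla^{G_1+G_2}$, where $G_1,G_2$ are nonempty subgraphs of the two random cliques. Consider the multigraphs with $m\ge2$ edges and $f\geq1$ vertices other than $v$. Each has coefficient $O(Dn^{-f})$, so together they contribute $O(n^{2-f}\rho^{2-m})$ to (18).

On the event that the cliques share more than their one prescribed vertex, the coefficients gain a factor $1/n$. That part is therefore polynomially small. Off this event $f\ge2$, so only $f=m=2$ matters. These terms are exactly (19), up to a factor $1+O(1/n)$. The replacement thus changes $\dot P_\tau$ by $o(1)$ in $\ell_1$.

*Using the intact cliques.* For each occurrence $\alpha$ of an operator $\mathsf T$ in (20), split off from the model an independent layer of $N_\alpha\sim\mathrm{Poi}(\ell_\alpha)$ cliques, drawn as in the definition of that operator. Take $\ell_\alpha=c'D$ for $\mathsf T_{i,l}$ and $\ell_\alpha=c'\rho$ for $\mathsf T_{vi}$. The layers use intensity $O(c'\rho n^{2-d})$ on each $d$-set. This is available when the constant $c'$ is small.

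Applying $\mathsf T_\alpha-1$ to $P_\tau$ inserts the factor $N_\alpha/\ell_\alpha-1$ into the expectation. Hence, uniformly over events $A$,
$$\dot P_\tau(A)=\mathbb E[\Xi;X\in A]+o(1).$$
Here $\Xi$ is a bounded linear combination of terms $\hat N_\alpha\hat N_{\alpha'}$ and $n^{-1/2}\sum_i\hat N_{\alpha_i}\hat N_{\alpha'_i}$. The $\hat N$ are independent standardized Poisson variables whose parameters tend to infinity. So $\limsup_n\|\Xi\|_m\le Cm$ for each fixed $m$.

Put $y=P_\tau(A)$. Hölder's inequality gives $|\dot y|\le Cm\,y^{1-1/m}+o(1)$. Fix a small $c_1>0$ and take $m=2\lceil\log(e/y)\rceil$. For large $n$, this gives
$$|\dot y|\le C'y\log(e/y)\qquad\text{whenever }y\ge c_1,$$
with $C'$ independent of $c_1$. Thus $\log\log(e/y)$ is $C'$-Lipschitz in $\tau$ while $y\ge c_1$. If $c_1$ is small enough, $P_0(A)\ge\frac12$ therefore implies $P_1(A)\ge c_1$. This proves the lemma. ∎

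**Proof of Theorem 3.** By Lemma B.8, each bit of $\sigma$ has entropy at least $c$ given $X_{t,s_1}$ and all the other bits. The chain rule gives $\mathbb H(\sigma\mid X_{t,s_1})=\Omega(n)$. Lemma B.7 then gives $\mathbb H(\sigma\mid W)=\Omega(n)$. This proves the theorem for the Poisson model.

For the Bernoulli model, couple each indicator with a $\mathrm{Poi}(p_e)$ variable so that their difference $Z_e$ satisfies $\mathbb E|Z_e|\le\max_ep_e^2$. Then $\mathbb H(Z)=O(n^{2\delta+2-d}\log n)=o(n)$, because $\delta<\frac{d-1}2$. The Poisson similarity matrix is a function of the Bernoulli one and $Z$. Therefore
$$\mathbb H(\sigma^*\mid W^{\mathrm{Ber}})\ge\mathbb H(\sigma^*\mid W^{\mathrm{Poi}})-\mathbb H(Z)=\Omega(n).\qquad∎$$
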